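\documentclass[twocolumn]{autart}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\allowdisplaybreaks
\begin{frontmatter}

\title{Robust Stabilization of Markov-Jumping Hyperbolic PDEs beyond the Hale--Silkowski Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when a one-dimensional linear hyperbolic system with Markov-jumping parameters can be stabilized in mean square by a boundary controller that tolerates small input delays. The chain is finite and time-homogeneous, the speeds are constant in space, and only components with different velocities are coupled inside the domain. The controllers are linear, have finite-dimensional dynamics, and depend on time only through the mode. For jumps of any size, such a controller exists if and only if the plant is asymptotically controllable and an associated transport system with random sign changes is stable. For $n+m$ systems with reflection matrices $Q,R$ and small jumps that frequently change the speed ratios, the deterministic Hale--Silkowski condition is then replaced by $\rho((R\circ R)(Q\circ Q))<1$, up to an error exponentially small in the jump rate. Here $\circ$ is the entrywise product. Below this threshold, a filtered nominal backstepping law with an approximate gain succeeds without knowing the mode. Thus a plant can be robustly stabilizable although none of its modes is. We also prove that one damper makes any finite connected loop-free network of strings mean-square exponentially stable, if all speeds jump independently and the jumps leave the travelling waves, hence the energy, unchanged. Here loop-free means only that no string joins a vertex to itself.
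\end{abstract}

\end{frontmatter}

\section{Introduction}
Hyperbolic PDEs actuated at the boundary describe traffic, pipelines and drill strings~\cite{BC}. For $n+m$ systems, with $n$ rightward and $m$ leftward components, backstepping gives a stabilizing law made of an integral term and a term that cancels the reflection at the actuated end~\cite{HDVK}. Backstepping gains can be approximated by neural operators (NO)~\cite{BSK}. In applications the coefficients vary randomly and the actuator is never instantaneous. This paper asks which plants can be stabilized under both effects.

Sufficient Lyapunov conditions for Markov-jumping hyperbolic systems were given in~\cite{ZP}. Nominal backstepping laws were studied for $2\times2$ systems in~\cite{APK} and for a traffic model in~\cite{ZYAP}. Our starting point is the work of Zhang, Auriol and Yu~\cite{ZAY}, who consider NO-approximated gains for $2\times2$ systems and leave the $n+m$ case open. A known input delay is compensated in~\cite{ZCYL}. These backstepping results treat the jumps as a perturbation that must be kept small. They do not say what is necessary, and they cannot detect a benefit of the jumps. Operator-level criteria for the mean-square stability of a given infinite-dimensional system can be found in~\cite{Briat}.

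For constant coefficients the limit of robust stabilization is known. Small delays destabilize a feedback that has to correct arbitrarily high frequencies~\cite{DLP,LRW}. The uncontrolled reflections must therefore satisfy the Hale--Silkowski condition $\gamma_0<1$~\cite{HVL,AD}, where $\gamma_0$ is the largest spectral radius of $RD_1QD_2$ over diagonal unitary $D_1,D_2$, and $Q,R$ are the reflection matrices. Michiels, Bribiesca-Argomedo and Auriol~\cite[Theorem~1]{MBA} show that low-pass filtered backstepping~\cite{ABD} works for all large cut-off frequencies exactly when $\gamma_0<1$. For $m=1$ this reads $\sum_k|R_kQ_k|<1$: at some frequencies all returning waves are in phase, and their amplitudes add.

We show that random jumps of the speeds destroy this interference. A jump shifts the frequency of each wave by the ratio of its new speed to its old one. At high frequency, waves that receive different shifts become orthogonal in mean square, however small the jump. Their energies then add, and under frequent jumps the condition above becomes $\sum_k(R_kQ_k)^2<1$.

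Entrywise squares are familiar from systems with independent multiplicative white noises~\cite{BF} and from the classical dynamics associated with a quantum graph~\cite{KS}; see~\cite{WS} for noisy networks. Delay modulation~\cite{GJUS} and viscosity~\cite{BCH} are also known to affect stabilization favorably. Our model contains no white noise and no viscosity, and the loss of interference has to be derived from the jump times.

The contributions are threefold. First, we characterize delay-robust stabilizability by the linear controllers of Section~\ref{sec:ctrl}, for any number of equations and jumps of any size (Theorem~\ref{th:iff}). Second, we give explicit matrix tests (Theorem~\ref{th:test}). For $n+m$ systems with small and frequent jumps they identify the threshold, which a mode-independent backstepping law attains (Theorem~\ref{th:nom}). Third, we characterize the stability of passive transport networks in which the jumps change the speed ratio of every two waves that merge (Theorem~\ref{th:pass}).

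\textbf{Notation}: $\mathcal H=L^2((0,1),\R^N)$ has norm $\norm{\cdot}$, and $|\cdot|$ is the Euclidean norm. The spectral radius is $\rho$ and the entrywise product is $\circ$. We write $\mathbb P_i,\E_i$ when the initial mode is $i$. A sequence is \emph{weakly null} if it converges weakly to zero; its index is usually omitted. Constants $C,c>0$ may change from line to line.

\section{Problem statement}
\subsection{System with Markov-jumping parameters}
Let $\theta(t)$ be a right-continuous, time-homogeneous Markov chain on $\{1,\dots,r\}$. For $x\in(0,1)$ and $k=1,\dots,N$, consider
\begin{align}
\partial_tw_k+\varsigma_k\lambda_k^{\theta(t)}\partial_xw_k&=\sum_l\sigma_{kl}^{\theta(t)}(x)w_l,\label{pde}\\
b(t)&=K^{\theta(t)}y(t)+B^{\theta(t)}U(t),\label{bc}
\end{align}
with $w(0)=f\in\mathcal H$ and $U(t)\in\R^m$. The index $k$ is called a \emph{channel}, and $\varsigma_k=\pm1$ is its direction. The signals $b_k$ and $y_k$ are the values of $(\lambda_k^\theta)^{1/2}w_k$ at the inflow and outflow ends, so that $b_k^2$ and $y_k^2$ are energy fluxes. The state is not reset at jumps.

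Two assumptions hold throughout. The speeds satisfy $0<\underline\lambda<\lambda_k^i<\bar\lambda$. The $\sigma^i_{kl}$ are continuous on $[0,1]$, and $\sigma^i_{kl}=0$ whenever $\varsigma_k\lambda^i_k=\varsigma_l\lambda^i_l$, in particular for $k=l$.

The $n+m$ system is the case $w=(u,v)$, with $u\in\R^n$ moving right, $v\in\R^m$ moving left, and
\begin{equation}\label{nm}
u(0,t)=Q^\theta v(0,t),\quad v(1,t)=R^\theta u(1,t)+U(t).
\end{equation}
For $n=m=1$ this is the model of~\cite{ZAY} with constant transition rates.

\subsection{Control laws}\label{sec:ctrl}
A \emph{controller} has a finite-dimensional state $z$, possibly absent, and square-integrable kernels $\kappa^i,\chi^i$:
\begin{equation}\label{ctrl}
\begin{aligned}
\dot z&=A^\theta z+G^\theta y+\textstyle\int_0^1\kappa^\theta w\,dx,\\
V&=D^\theta z+F^\theta y+\textstyle\int_0^1\chi^\theta w\,dx.
\end{aligned}
\end{equation}
With an input delay $d\ge0$, we set $U(t)=V(t-d)$ for $t\geq d$ and $U(t)=0$ before. Put $X=(w,z)$. The loop is \emph{mean-square exponentially stable} (MSES) if
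\[
\E_i\norm{X(t)}^2\le C\e^{-ct}\norm{X(0)}^2
\]
for all $i$, $t$ and $X(0)$. The controller is \emph{delay-robust} if the loop is MSES for each $d$ in some interval $[0,d_0]$ with $d_0>0$.

For~\eqref{nm} with nominal parameters, marked by the superscript $0$, a backstepping law has the form
\begin{equation}\label{bs}
U=-R^0u(1,t)+\textstyle\int_0^1\chi w\,dx.
\end{equation}
If the nominal coefficients are constant and the velocities are distinct, there is a bounded $\chi$ for which~\eqref{bs} stabilizes the nominal system in finite time~\cite{HDVK}. Let $\hat\chi$ be an approximation of $\chi$, such as the output of an NO. The filtered law with cut-off $\beta$ is
\begin{equation}\label{filt}
\dot V=-\beta\Big(V+R^0u(1,t)-\int_0^1\hat\chi w\,dx\Big).
\end{equation}
It belongs to the class~\eqref{ctrl} and does not use the mode.

\begin{lem}\label{lem:wp}
Add sources $e_1$ to~\eqref{pde} and $e_2$ to~\eqref{bc}. Along each path of $\theta$ there is a unique solution, and
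\begin{multline}\label{est}
\sup_{t\le T}\norm{w(t)}^2+\int_0^T(|y|^2+|b|^2)\,dt\\
\le C_T\Big(\norm f^2+\int_0^T(|U|^2+\norm{e_1}^2+|e_2|^2)\,dt\Big).
\end{multline}
The constant depends only on $T$ and on bounds for the parameters. The estimate also holds if components change sign at jumps, and for closed loops, with $X$ in place of $w$ and no term in $U$.
\end{lem}
\begin{pf}
Between jumps, solutions are given by characteristics and successive approximation~\cite{BC}. Let $x_k$ be the distance from the inflow end of channel $k$. The derivative of $\sum_k\int\e^{Lx_k}w_k^2dx$ has the boundary term $|b|^2-\e^L|y|^2$. For large $L$, the negative part absorbs every occurrence of $|y|^2$, including delayed ones after integration in time. Gr\"onwall's inequality gives~\eqref{est}. Sign changes do not alter the functional. For closed loops, add $|z|^2$ to it.
\end{pf}

We will use Datko's argument~\cite{Datko} for systems without delay:
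\begin{equation}\label{datko}
\E_i\!\int_0^\infty\!\norm{X}^2dt\le C\norm{X(0)}^2\ \ \forall i,X(0)\ \Longrightarrow\ \text{MSES}.
\end{equation}
Indeed, \eqref{est} and the integral bound give $\E_i\norm{X(t)}^2\le C\norm{X(0)}^2$. The Markov property then gives $\E_i\norm{X(t)}^2\le C\E_i\norm{X(s)}^2$ for $s\le t$. Integration in $s$ yields $t\,\E_i\norm{X(t)}^2\le C\norm{X(0)}^2$, and iteration concludes.

\subsection{Main results}
At a jump $i\to j$, the \emph{ratio} of channel $k$ is $\lambda_k^j/\lambda_k^i$. The jump \emph{separates} two channels if their ratios differ.

The \emph{dephased system}, with state $w^\sharp$, is~\eqref{pde}--\eqref{bc} with $\sigma=0$, $U=0$ and one additional rule. At each jump, an independent fair sign is drawn for each distinct value of the ratio, and each component $w^\sharp_k$ is multiplied by the sign of its ratio. Put
\[
\mathcal D_i(t)=\sup_{\norm f=1}\E_i\norm{w^\sharp(t)}^2.
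\]
The plant is \emph{asymptotically controllable} if, for each $f$ and $i$, some progressively measurable $U$, with $\E_i\int_0^T|U|^2dt<\infty$ for all $T$, gives $\E_i\norm{w(t)}^2\to0$.

\begin{thm}\label{th:iff}
For the plant~\eqref{pde}--\eqref{bc}, the following are equivalent.
\begin{enumerate}
\item[(a)] Some controller~\eqref{ctrl} is delay-robust.
\item[(b)] Some controller $\dot V=A^\theta V+\int_0^1\kappa^\theta w\,dx$ is delay-robust, and remains so after all sufficiently small $L^2$ changes of the $\kappa^i$.
\item[(c)] The plant is asymptotically controllable and the dephased system is MSES.
\end{enumerate}
\end{thm}

Two distinct channels \emph{meet} if some row of some $K^i$ has nonzero entries in both of their columns. Let $\delta_\star=\underline\lambda/\bar\lambda^2$ and
\begin{align*}
p_{ll'}&=\max_i\mathbb P_i\big(\text{no jump in $(0,\delta_\star]$ separates $l,l'$}\big),\\
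p&=\max_l\sum_{l'\text{ meets }l}p_{ll'}.
\end{align*}
If, in every mode, each meeting pair is separated at total rate at least $q$, then
\begin{equation}\label{pq}
p\le(N-1)\e^{-q\delta_\star}.
\end{equation}
This bound does not deteriorate when the jumps become small. Define $H^+_{kl}=\max_i(K^i_{kl})^2$ and $H^-_{kl}=\min_i(K^i_{kl})^2$.

\begin{thm}\label{th:test}
The dephased system is MSES if $(1+p)\rho(H^+)<1$, and only if $(1-p)\rho(H^-)<1$.
\end{thm}

\begin{thm}\label{th:nom}
Fix nominal parameters of an $n+m$ system satisfying the standing assumptions, a gain $\chi\in L^2$ for which~\eqref{bs} exponentially stabilizes the nominal system, and $p_0\in(0,1)$. Put
\[
\Gamma=\rho\big((R^0\circ R^0)(Q^0\circ Q^0)\big).
\]
There is $\epsilon>0$ such that the following holds for every Markov-jumping $n+m$ system with $p\le p_0$ whose parameters are uniformly within $\epsilon$ of the nominal ones in every mode.
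\begin{enumerate}
\item[(a)] If $(1+p_0)^2\Gamma<1$ and $\norm{\hat\chi-\chi}_{L^2}\le\epsilon$, then~\eqref{filt} is delay-robust for all sufficiently large $\beta$.
\item[(b)] If $(1-p_0)^2\Gamma>1$, no controller~\eqref{ctrl} is delay-robust.
\end{enumerate}
\end{thm}

For the last theorem, write $l\to k$ if $K^i_{kl}\neq0$, call $l$ \emph{lossy} if $\sum_k(K^i_{kl})^2<1$, and let $\Lambda^i=\operatorname{diag}(\lambda^i_k)$.

\begin{thm}\label{th:pass}
Let $\sigma=0$ and $U=0$. Suppose that the $K^i$ are Euclidean contractions with the same zero pattern and the same lossy channels. Suppose also that $\theta$ is irreducible and that each meeting pair is separated by some transition of positive rate. Then the plant is MSES if and only if
\begin{enumerate}
\item[(i)] a lossy channel can be reached along arrows from every channel, and
\item[(ii)] no nonzero $f\in\R^N$ satisfies $(I-K^i)(\Lambda^i)^{1/2}f=0$ for all $i$.
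\end{enumerate}
\end{thm}

\begin{rem}
In Theorem~\ref{th:nom}, $\epsilon$ does not depend on the chain. The required $\beta$ and the margin $d_0$ do, and no uniformity is claimed as the jumps shrink. Closeness is required in every mode, as in~\cite{ZCYL}, rather than on average, as in~\cite{ZAY}. The reason is that a mode $j$ with exit rate $c_j$ and a closed-loop eigenvalue $s$ produces mean-square growth at least $\e^{(2\operatorname{Re}s-c_j)t}$ when started from an eigenvector, however rarely the chain enters $j$.
\end{rem}

\section{High frequencies of the stochastic system}
High frequencies are represented by weakly null sequences of data. We first remove the in-domain couplings and then average over the jump times. Whenever $\sigma=0$, we reflect the leftward channels, so that all $\varsigma_k=1$.

\subsection{Removal of the in-domain couplings}
We use the following case of the div--curl lemma~\cite{Murat}. Let $\phi,\psi$ be weakly null sequences in $L^2$ of a rectangle. If $(\partial_t+\alpha\partial_x)\phi$ and $(\partial_t+\alpha'\partial_x)\psi$ are precompact in $H^{-1}$ for constants $\alpha\ne\alpha'$, then $\phi\psi\to0$ in distributions. Our solutions are bounded in $L^\infty_tL^2_x$ and, by the energy identity on subintervals, in $L^\infty_xL^2_t$. Their products therefore do not concentrate at the boundary, and
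\begin{equation}\label{dc}
\iint g\,\phi\psi\,dx\,dt\to0
\end{equation}
for every $g$ continuous on the closed rectangle. The next lemma is a pathwise form of a classical compactness property~\cite{NRL}.

\begin{lem}\label{lem:coup}
Fix a path and $T$. Let $w$ be a sequence of solutions of~\eqref{pde} whose data $(f,b)$ are weakly null in $\mathcal H\times L^2(0,T)$. Let $\bar w$ solve~\eqref{pde} with $\sigma=0$ and the same data. Then $w(t)-\bar w(t)\to0$ in $\mathcal H$ for each $t\le T$, and $y-\bar y\to0$ in $L^2(0,T)$.
\end{lem}
\begin{pf}
The solution maps are bounded and linear, so $w$ and $\phi=w-\bar w$ are weakly null. Since $\phi$ has zero data,
\[
\norm{\phi_k(t)}^2+\int_0^t|y_k-\bar y_k|^2=2\sum_l\int_0^t\!\!\int_0^1\sigma^\theta_{kl}\phi_kw_l.
\]
On each interval between jumps, every nonzero term on the right involves two different velocities. The corresponding transport derivatives are bounded in $L^2$, hence precompact in $H^{-1}$. Apply~\eqref{dc}.
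\end{pf}

All pathwise bounds come from~\eqref{est} and are uniform in the path. Such limits therefore pass to expectations by dominated convergence.

\subsection{Averaging over the jump times}
Functions on $(0,1)$ are extended by zero. The following change of variables is of the kind used to obtain densities for randomly switched ODEs~\cite{BH}.

\begin{lem}\label{lem:avg}
Let $\ell,\ell'$ be affine functions on $\R^M$ with linearly independent linear parts. Let $g$ be bounded and measurable with bounded support. Then $(\phi,\psi)\mapsto\int g\,\phi(\ell)\psi(\ell')$ is a compact bilinear form on $L^2(0,1)$.
\end{lem}
\begin{pf}
Complete $(\ell,\ell')$ to affine coordinates and integrate out the other coordinates. The form then has a bounded kernel on $(0,1)^2$, so it is Hilbert--Schmidt.
\end{pf}

\begin{lem}\label{lem:deph}
Let $\sigma=0$ and $U=0$. For all $i,k,t$, the quadratic form
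$f\mapsto\E_i\norm{w_k(t)}^2-\E_i\norm{w_k^\sharp(t)}^2$
is compact.
\end{lem}
\begin{pf}
In a fixed mode, the method of characteristics writes $w_k(x,h)$ as a sum over words $k=k_0,\dots,k_s=l$, $s\ge0$, of constant multiples of
\[
f_l\Big(\lambda_l\Big[\frac{x}{\lambda_k}-h+\frac1{\lambda_{k_1}}+\dots+\frac1{\lambda_{k_s}}\Big]\Big).
\]
Only finitely many words contribute for $h\le t$.

Suppose that the chain visits the modes $i_0=i,i_1,\dots,i_M$ during $[0,t]$, with sojourn times $h_0,\dots,h_M$ of sum $t$. Composing the above formulas expresses $w_k(x,t)$ as a finite sum, over broken characteristics, of terms
\begin{equation}\label{term}
g(x,h)\,f_l\Big(\lambda_l^{i}\Big[\frac{\varrho_{[M]}x}{\lambda_k^{i_M}}-\sum_{j=0}^M\varrho_{[j]}h_j+\tau\Big]\Big).
\end{equation}
Here $g$ is a constant times an indicator function, and $\varrho_j$ is the ratio of the channel occupied at the $j$th jump. We have put $\varrho_{[j]}=\varrho_1\cdots\varrho_j$ and $\varrho_{[0]}=1$. The constant $\tau$ contains one summand $\varrho_{[j]}/\lambda^{i_j}_{k'}$ for each exit from a channel $k'$ during sojourn $j$.

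Group the terms according to $\varrho=(\varrho_1,\dots,\varrho_M)$, so that $w_k=\sum_\varrho w_{k,\varrho}$. In the dephased system each $w_{k,\varrho}$ is multiplied by a product of $M$ signs. These products are orthonormal random variables, and hence
\begin{equation}\label{orth}
\E\big[\norm{w^\sharp_k(t)}^2\,\big|\,\theta\big]=\sum_\varrho\norm{w_{k,\varrho}}^2.
\end{equation}
It remains to average $\langle w_{k,\varrho},w_{k,\varrho'}\rangle$ for $\varrho\ne\varrho'$.

For a given mode sequence, $(h_0,\dots,h_{M-1})$ has a bounded density on a simplex. In the variables $(x/\lambda_k^{i_M},h_0,\dots,h_{M-1})$, the bracket in~\eqref{term} has gradient
\[
\big(\varrho_{[M]},\ \varrho_{[M]}-\varrho_{[0]},\ \dots,\ \varrho_{[M]}-\varrho_{[M-1]}\big).
\]
If the gradients for $\varrho$ and $\varrho'$ are proportional, so are the vectors $(\varrho_{[j]})_j$ and $(\varrho'_{[j]})_j$. Both start with $1$, which forces $\varrho=\varrho'$. By Lemma~\ref{lem:avg}, every cross term thus averages to a compact form.

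The paths with $M$ jumps contribute finitely many such forms. By~\eqref{est}, their sum has norm at most $C_t\mathbb P_i(M\text{ jumps in }[0,t])$. The series over $M$ converges in norm, so its sum is compact.
\end{pf}

\subsection{A lower bound for delayed feedback}
Let $\mathbb F$ be the countable subfield of $\R$ generated by the speeds $\lambda^i_k$.

\begin{lem}\label{lem:low}
For every controller~\eqref{ctrl}, every positive $d\notin\mathbb F$ and all $i,t$, the closed loop with $z(0)=0$ satisfies
$\sup_{\norm f=1}\E_i\norm{w(t)}^2\ge\mathcal D_i(t)$.
\end{lem}
\begin{pf}
The system is real, so allowing complex data does not change the supremum. Fix a unit $f$. Put $f^\omega_l=\e^{\ii\omega x_l/\lambda_l^i}f_l$, which is weakly null as $\omega\to\infty$.

Along each path, the closed-loop solutions from $f^\omega$ are weakly null. The finite-dimensional quantities $z(s)$ and $\int\chi^\theta w(s)\,dx$ thus tend to zero, boundedly on $[0,t]$. By Lemma~\ref{lem:coup} and~\eqref{est}, $w(t)$ differs by $o(1)$ from the solution with $\sigma=0$ and $V=F^\theta y$. The latter system is an uncontrolled transport system with $m$ extra channels of constant speed $1/d$, initially empty. Applying Lemma~\ref{lem:deph} and~\eqref{orth} to it gives
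\begin{equation}\label{lim}
\E_i\norm{w(t)}^2=\E_i\sum_{k\le N}\sum_\varrho\norm{w_{k,\varrho}[f^\omega]}^2+o(1).
\end{equation}

The extra channels have ratio $1$, so all $\varrho_{[j]}$ lie in $\mathbb F$. Hence $\tau=\tau'+\alpha d$ in~\eqref{term}, with $\tau',\alpha\in\mathbb F$. This decomposition is unique because $d\notin\mathbb F$. Moreover, $\alpha=0$ exactly when the characteristic avoids the extra channels. Replacing $f$ by $f^\omega$ multiplies the term~\eqref{term} by $\e^{\ii\omega\tau}$ and by a unimodular function common to all terms of $w_{k,\varrho}$.

For $\xi\in\R$, the map $\tau'+\alpha d\mapsto\e^{\ii\xi\alpha}$ is a character of the countable group $\mathbb F+d\,\mathbb F$. By Kronecker's theorem, it is the pointwise limit of $\tau\mapsto\e^{\ii\omega\tau}$ along some sequence $\omega\to\infty$. Along that sequence, \eqref{lim} tends to
\[
\E_i\sum_{k\le N}\sum_\varrho\Big\|\sum_\alpha\e^{\ii\xi\alpha}w_{k,\varrho,\alpha}[f]\Big\|^2,
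\]
where $w_{k,\varrho,\alpha}$ collects the terms with a given $\alpha$. For each $\xi$ this is a lower bound for the supremum. Its mean over $\xi\in[-L,L]$ tends to $\E_i\sum\norm{w_{k,\varrho,\alpha}[f]}^2$ as $L\to\infty$. The terms with $\alpha=0$ sum to $\E_i\norm{w^\sharp(t)}^2$, which proves the lemma.
\end{pf}

\section{Energy analysis for the stochastic system}
\subsection{Flux estimates}
In this section $\sigma=0$. Put $\delta=1/\bar\lambda$, $\Delta=1/\underline\lambda$ and $a=\underline\lambda/\bar\lambda$. Every crossing time lies strictly between $\delta$ and $\Delta$. Let $\mathcal A_{ll'}(t)$ be the event that a jump in $(t-\delta,t)\cap(0,\infty)$ separates $l$ and $l'$. Let $\zeta_l(t)$ be the number of channels $l'$ that meet $l$ and for which $\mathcal A_{ll'}(t)$ fails.

Let $\vartheta$ be the minimum, over $l$ and the initial mode, of the probability that $l$ is separated during $(0,\delta_\star]$ from each channel it meets. Then $\vartheta\ge1-p$. For $\gamma\ge0$, set
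\[
J_l=\E_i\int_0^T\e^{\gamma t}b_l^2\,dt.
\]

\begin{lem}\label{lem:flux}
For any adapted inflow $b$, with or without the random signs,
\begin{gather}
\e^{\gamma T}\E_i\norm{w_l(T)}^2\le\e^{\gamma\Delta}\big(J_l+\norm{f_l}^2\big),\label{f1}\\
\E_i\!\int_0^T\!\!\e^{\gamma t}(1+\zeta_l)y_l^2dt\le\e^{\gamma\Delta}\big((1+p)J_l+N\norm{f_l}^2\big).\label{f2}
\end{gather}
For $\gamma=0$ and $T=\infty$,
\begin{equation}\label{f3}
\E_i\int_0^\infty\one_{\zeta_l=0}\,y_l^2\,dt\ge\vartheta\big(J_l+\norm{f_l}^2_{L^2(0,1-a)}\big).
\end{equation}
\end{lem}
\begin{pf}
The speed does not depend on $x$. Hence the energy $b_l(s)^2ds$ that enters at time $s$ leaves unchanged, as $y_l(t)^2dt$, at a time $t<s+\Delta$. The same holds for the initial energy $f_l(x)^2dx$. This gives~\eqref{f1}.

Consider an element of energy that starts upstream of the point $1-a$. It passes that point at a stopping time $t_\star$, and its amount is known by then. Its exit time satisfies $t_\star+\delta_\star<t<t_\star+\delta$, so that $(t_\star,t_\star+\delta_\star]\subset(t-\delta,t)$. By the strong Markov property, given the past at $t_\star$, the variable $\zeta_l(t)$ has mean at most $p$ and vanishes with probability at least $\vartheta$. Integrating over the elements gives~\eqref{f3}. It also gives~\eqref{f2}, if we use $1+\zeta_l\le N$ for the initial energy.
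\end{pf}

Call a positive semidefinite matrix $S$ \emph{admissible} if $S_{ll'}=0$ for distinct channels that do not meet. Since $2|S_{ll'}y_ly_{l'}|\le S_{ll}y_l^2+S_{l'l'}y_{l'}^2$, such a matrix satisfies
\begin{equation}\label{split}
y^\top Sy\le\sum_l(1+\zeta_l)S_{ll}y_l^2+\sum_{l\ne l'}\one_{\mathcal A_{ll'}}S_{ll'}y_ly_{l'}.
\end{equation}

\begin{lem}\label{lem:form}
In the dephased system let $Y_l=\E[y_l(t)^2\,|\,\theta]$, where the conditioning is on the whole path. For any admissible $S$, possibly depending on $\theta(t)$,
\[
\sum_l\one_{\zeta_l=0}S_{ll}Y_l\le\E[y^\top Sy\,|\,\theta]\le\sum_l(1+\zeta_l)S_{ll}Y_l.
\]
\end{lem}
\begin{pf}
On $\mathcal A_{ll'}(t)$, the values that exit at time $t$ were already in channels $l$ and $l'$ at the separating jump. There they received two distinct signs, independent of all other factors. Hence $\E[y_ly_{l'}\,|\,\theta]=0$, and~\eqref{split} gives the upper bound. If $\zeta_l=0$, all cross terms involving $l$ have zero conditional mean. The remaining channels contribute the form of a principal submatrix of $S$, which is nonnegative. This gives the lower bound.
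\end{pf}

Without the signs, the last sum in~\eqref{split} still disappears at high frequency, whatever feedback produces the inflow.

\begin{lem}\label{lem:cross}
Consider a sequence of data $(f,b)$, with $b$ adapted, that is bounded in $\mathcal H\times L^2(0,T)$ uniformly in the path and weakly null along each path. Then, without random signs,
\[
\E_i\int_0^T\e^{\gamma t}\one_{\mathcal A_{ll'}(t)}\,y_ly_{l'}\,dt\to0.
\]
\end{lem}
\begin{pf}
It suffices to integrate over $[t_1,t_1+\eta]$, where $(\delta+\eta)\max\lambda^i_k<1$. Let $t_0=\max(t_1-\delta,0)$. On this interval,
\[
y_l(t)=(\lambda_l^{\theta(t)})^{1/2}\,w_l\Big(1-\int_{t_0}^t\lambda_l^{\theta(s)}ds,\ t_0\Big).
\]
Given the past at $t_0$, the expected integral is therefore a bilinear form in $w_l(t_0)$ and $w_{l'}(t_0)$. The form depends only on $\theta(t_0)$.

Split it according to the modes $i_0,\dots,i_M$ visited in $(t_0,t)$. Since $t$ is also integrated, all the sojourn times $h_0,\dots,h_M$ are integration variables. The two arguments are $1-\sum_j\lambda_l^{i_j}h_j$ and $1-\sum_j\lambda_{l'}^{i_j}h_j$. If one of the jumps separates $l$ and $l'$, their linear parts are independent, and Lemma~\ref{lem:avg} applies. By Cauchy--Schwarz, the sequences with more than $M$ jumps contribute a form whose norm is at most $C$ times the probability of more than $M$ jumps in time $\delta+\eta$. The whole form is thus compact. Since $w(t_0)$ is bounded and weakly null along each path, dominated convergence concludes.
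\end{pf}

\subsection{Proof of Theorem~\ref{th:test}}
In the dephased system, $b_k^2=(K^\theta y)_k^2$ is an admissible form with diagonal entries $(K^\theta_{kl})^2$. Lemma~\ref{lem:form} and~\eqref{f2} give the componentwise inequality
\[
J\le\e^{\gamma\Delta}(1+p)H^+J+C\norm f^2\one.
\]
If $(1+p)\rho(H^+)<1$, choose $\gamma>0$ with $\e^{\gamma\Delta}(1+p)\rho(H^+)<1$. Then $|J|\le C\norm f^2$ uniformly in $T$, and~\eqref{f1} gives MSES.

Conversely, assume MSES and take $\gamma=0$, $T=\infty$. Applying~\eqref{est} on unit intervals shows that $J$ is finite. Choose every $f_l$ nonzero and supported in $(0,1-a)$, and put $O_l=J_l+\norm{f_l}^2>0$. Lemma~\ref{lem:form} and~\eqref{f3} give $\vartheta H^-O\le J<O$ componentwise. Hence $\vartheta\rho(H^-)<1$, and $\vartheta\ge1-p$. $\hfill\blacksquare$

\subsection{Proof of Theorem~\ref{th:pass}}
If (ii) fails, there is a nonzero constant solution. If (i) fails, let $Z$ be the set of channels from which no lossy channel can be reached. It is closed under arrows. The positive semidefinite matrix $I-K^{i\top}K^i$ has zero diagonal on $Z$, so $K^i$ is isometric on vectors supported in $Z$. Data supported in $Z$ therefore keep their energy. Both conditions are thus necessary. Now assume (i) and (ii).

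\emph{Step 1: the dephased system is MSES.} By irreducibility, all transitions of positive rate occur during $(0,\delta_\star]$ with positive probability. Hence $\vartheta>0$. Take $\gamma=0$ and $T=\infty$. The energy identity gives
\[
\int_0^\infty y^\top(I-K^{\theta\top}K^\theta)y\,dt\le\norm f^2,
\]
and this form is admissible. By Lemma~\ref{lem:form} and~\eqref{f3}, $J_l\le C\norm f^2$ for every lossy $l$. The same two results give $\vartheta H^-_{kl}J_l\le J_k$, and $H^-_{kl}>0$ when $l\to k$. By (i), $J_l\le C\norm f^2$ for all $l$. Finally, $\E_i\int_0^\infty\norm{w_l^\sharp}^2dt\le\Delta(J_l+\norm{f_l}^2)$, so~\eqref{datko} applies.

\emph{Step 2: an algebraic fact.} Let $y\in\mathbb C^N$ be nonzero, with support $Z$, and suppose that no two channels of $Z$ meet. Then it is impossible that
\begin{equation}\label{imp}
|K^iy|=|y|\quad\text{and}\quad K^iy\text{ is supported in }Z.
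\end{equation}
Indeed, the columns of $K^i$ indexed by $Z$ have disjoint supports. The first property would imply that $Z$ contains no lossy channel, and the second that $Z$ is closed under arrows. This contradicts (i).

\emph{Step 3: low frequencies.} Write $\E_i\norm{w(t)}^2=\langle P_i(t)f,f\rangle$. The operators $P_i(t)$ lie between $0$ and $I$ and decrease in $t$. If the plant is not MSES, then for some $i$ we have $\norm{P_i(t)}=1$ for all $t$. By Step~1 and Lemma~\ref{lem:deph}, for large $t$ the operator $P_i(t)$ is a compact perturbation of one with norm less than $1$. The spaces $\ker(I-P_i(t))$ are then nonzero, finite-dimensional and decreasing. Their intersection $\mathcal E$ is nonzero.

Let $T_j$ be the contraction semigroup of mode $j$. A vector belongs to $\mathcal E$ exactly when its norm is preserved by every finite product of operators $T_j(h)$. To see this, use continuity in the sojourn times, and connect any two modes through sojourns of length zero. So $\mathcal E$ is invariant under each $T_j$, which acts isometrically on it. Being finite-dimensional, $\mathcal E$ consists of smooth functions satisfying all the boundary conditions.

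The generators $-\Lambda^j\partial_x$ are skew on $\mathcal E$ and commute. They have a common complex eigenvector $f$, with $-\lambda^j_kf_k'=\ii\omega_jf_k$ and $\omega_j\in\R$. If some $\omega_j$ vanishes, then $f$ is constant, contrary to (ii). Otherwise each nonzero $f_k$ is a nonconstant exponential of constant modulus, and $\lambda_k^{j'}/\lambda_k^j=\omega_{j'}/\omega_j$ for all such $k$. These channels are never separated, so no two of them meet. The outflow vector of $f$ then satisfies~\eqref{imp}, a contradiction. $\hfill\blacksquare$

\section{Mean-square exponential stabilization}
\subsection{Robustness of strictly proper controllers}
\begin{lem}\label{lem:rob}
If a controller~\eqref{ctrl} with $V=z$ gives an MSES loop for $d=0$, then it is delay-robust. It remains so after all sufficiently small $L^2$ changes of the $\kappa^i$.
\end{lem}
\begin{pf}
In the undelayed loop, add adapted disturbances $e'$ to $U$ and $e''$ to $\dot z$, and put $e=(e',e'')$. For a large fixed $T$, superposition, the Markov property and~\eqref{est} show that $\xi_j=(\E_i\norm{X(jT)}^2)^{1/2}$ satisfies
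\[
\xi_{j+1}\le\tfrac12\xi_j+C\Big(\E_i\int_{jT}^{(j+1)T}|e|^2dt\Big)^{1/2}.
\]
Sum with exponential weights and use~\eqref{est} on each block. For some $\gamma>0$ and all $s$, this gives
\begin{multline*}
\e^{\gamma s}\E_i\norm{X(s)}^2+\E_i\int_0^s\e^{\gamma t}(\norm X^2+|\dot z|^2)\,dt\\
\le C\norm{X(0)}^2+C\,\E_i\int_0^s\e^{\gamma t}|e|^2dt.
\end{multline*}
A kernel error of size $\epsilon$ gives $|e''|\le\epsilon\norm w$. A delay $d\le1$ gives $e'=z(t-d)\one_{t\ge d}-z(t)$, and
\[
\int_0^s\e^{\gamma t}|e'|^2dt\le C|z(0)|^2+Cd^2\int_0^s\e^{\gamma t}|\dot z|^2dt.
\]
For small $\epsilon$ and $d$, the integral terms are absorbed on the left.
\end{pf}

\subsection{Proof of Theorem~\ref{th:iff}}
Clearly (b) implies (a). Under (a), the loop with $d=0$ shows asymptotic controllability. Lemma~\ref{lem:low}, with $d\in(0,d_0)\setminus\mathbb F$, shows that the dephased system is MSES. It remains to prove that (c) implies (b).

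\emph{Step 1: smooth controls of finite cost.} Let $\Phi(t,s)$ be the evolution operator of the uncontrolled plant. Choose $T_0$ with $\mathcal D_i(T_0)\le1/8$ for all $i$. By Lemmas~\ref{lem:wp}, \ref{lem:coup} and~\ref{lem:deph},
\[
\limsup\E_i\norm{\Phi(T_0,0)f}^2\le1/8
\]
along every weakly null sequence in the unit ball. Hence some finite-rank orthogonal projection $\Pi$ satisfies
\[
\E_i\norm{\Phi(T_0,0)(I-\Pi)f}^2\le\tfrac14\norm f^2\quad\text{for all }i,f.
\]
For each initial mode and each vector of a basis of the range of $\Pi$, choose a control as in the definition of asymptotic controllability. Extend linearly. The resulting states have root mean square at most $\eta(t)$ times their initial norm, where $\eta$ is bounded and tends to zero.

Put $g_0=f$ and $g_{j+1}=\Phi((j+1)T_0,jT_0)(I-\Pi)g_j$. At each time $jT_0$, $j<M$, start the control associated with $\Pi g_j$ and $\theta(jT_0)$. Let $U$ be the sum of these controls. By superposition and the Markov property, the root mean square of $\norm{w(MT_0)}$ is at most
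\[
\Big(2^{-M}+\sum_{j<M}2^{-j}\eta((M-j)T_0)\Big)\norm f.
\]
Fix $M$ so that this is at most $\norm f/4$.

Only finitely many basic controls on $[0,MT_0]$ are involved. Approximate them in mean square by bounded adapted step processes, on partitions containing the multiples of $T_0$. Then replace the indicator of each step by a smooth function supported inside that step. By~\eqref{est}, this can be done so that $\E_i\norm{w(MT_0)}^2\le\norm f^2/4$. Now $U(0)=U(MT_0)=0$ and $\E_i\int_0^{MT_0}|\dot U|^2dt\le C\norm f^2$.

Repeat the construction on successive intervals. A nonzero $U(0)$ can first be brought linearly to zero. With $X=(w,U)$ and $\nu=\dot U$, we have found an adapted $\nu$ such that
\begin{equation}\label{cost}
\E_i\int_0^\infty(\norm X^2+|\nu|^2)\,dt\le C\norm{X(0)}^2.
\end{equation}

\emph{Step 2: feedback.} The input operator $\mathcal B\nu=(0,\nu)$ is bounded, so the classical linear-quadratic argument for jump systems~\cite{JC} can be used. We give the details. Let $\Psi(t,s)$ be the evolution of $X$ for $\nu=0$, and consider
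\[
\mathcal P_i(t)=\int_0^t\E_i\big[\Psi(s,0)^*W_{\theta(s)}(t-s)\Psi(s,0)\big]ds,
\]
where $W_i=I-\mathcal P_i\mathcal B\mathcal B^*\mathcal P_i$. The contraction principle gives a local solution among bounded, strongly measurable, self-adjoint families. It continues as long as it stays bounded.

For fixed $s$, the map $t\mapsto\Psi(s,t)X(t)$ has derivative $\Psi(s,t)\mathcal B\nu(t)$. Use this to expand $\langle W_{\theta(s)}(T-s)X(s),X(s)\rangle$, integrate over $s\in[0,T]$, and apply the Markov property at $t$. The result is
\begin{multline*}
\E_i\int_0^T(\norm X^2+|\nu|^2)\,dt=\langle\mathcal P_i(T)X(0),X(0)\rangle\\
+\E_i\int_0^T\big|\nu+\mathcal B^*\mathcal P_{\theta(t)}(T-t)X\big|^2dt.
\end{multline*}
Thus $\mathcal P_i(T)$ represents the optimal cost. It is nonnegative, increasing in $T$, and bounded by~\eqref{cost}. It therefore exists for all $T$ and has a strong limit $\mathcal P_i^\infty$.

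Since $\mathcal B$ has finite rank, $\mathcal B^*\mathcal P_i(T)\to\mathcal B^*\mathcal P_i^\infty$ in norm. The optimal trajectories thus converge, on bounded intervals, to that of the feedback $\nu=-\mathcal B^*\mathcal P^\infty_\theta X$. This trajectory satisfies~\eqref{cost}, so the loop is MSES by~\eqref{datko}. The feedback has the form in (b), and Lemma~\ref{lem:rob} completes the proof. $\hfill\blacksquare$

\subsection{Proof of Theorem~\ref{th:nom}}
The nominal matrix $K^0$ is diagonally similar to $\left(\begin{smallmatrix}0&Q^0\\R^0&0\end{smallmatrix}\right)$, so $\rho(K^0\circ K^0)=\sqrt\Gamma$. Part (b) follows from Theorems~\ref{th:iff} and~\ref{th:test} and the continuity of $\rho$. We prove (a), writing $g=\int_0^1\hat\chi w\,dx$.

\emph{Step 1: the unfiltered law.} We claim that there are $T_1,\epsilon>0$ such that $U=-R^0u(1,t)+g$ gives $\norm{w(T_1)}\le\norm f/2$ along every path of parameters within $\epsilon$ of the nominal ones.

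Let $W=\sum_k\int\varphi_kw_k^2dx$, with $\varphi_k=\e^{-x_k}$ on the $u$-channels and $\varphi_k=L\e^{-x_k}$ on the $v$-channels. We have $|b_u|\le C|y_v|$ and $|b_v|\le C\epsilon|y_u|+C|g|$. For $L$ large and then $\epsilon$ small,
\begin{equation}\label{W}
\dot W\le-\underline\lambda W+C|g|^2+2\sum_{k,l}\int_0^1\varphi_k\sigma^\theta_{kl}w_kw_l\,dx.
\end{equation}
Choose $T_1$ so that the nominal solution operator at $T_1$ has norm at most $1/8$ and $2(\e L)^{1/2}\e^{-\underline\lambda T_1/2}\le1/8$.

If the claim fails, there is a sequence of counterexamples with $\epsilon\to0$ and unit data $f$ converging weakly to some $f_\infty$. The solutions from $f_\infty$ converge to the nominal one. For data in the domain of the nominal generator this follows from~\eqref{est}, because the nominal solution solves the perturbed problem with sources $O(\epsilon)$. The general case follows by density.

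The solutions from $f-f_\infty$ are bounded. Each weak limit of $(w,b,y)$ solves the nominal closed loop with zero data, and so vanishes. As $\partial_tw$ is bounded in $L^\infty_tH^{-1}_x$, the sequence $w(t)$ is weakly null for every $t$. Hence $g\to0$ in $L^2$. Moreover $(\lambda_k^\theta-\lambda^0_k)\partial_xw_k\to0$ in $H^{-1}$, so~\eqref{dc} applies with the nominal velocities. The last two terms of~\eqref{W} therefore disappear after integration against $\e^{\underline\lambda t}$. Adding the two parts gives $\limsup\norm{w(T_1)}\le1/4$, a contradiction.

\emph{Step 2: estimates uniform in $\beta$.} Fix the chain and $\hat\chi$, and take $d=0$. Index the components of $V$ and $g$ by the $v$-channels. With $\psi=V+R^0u(1,t)$, equation~\eqref{filt} gives
\begin{equation}\label{fid}
\frac1\beta\frac{d}{dt}V_k^2+\psi_k^2+V_k^2=(R^0u(1,t))_k^2+2V_kg_k.
\end{equation}
Put $\norm X_\beta^2=\norm w^2+|V|^2/\beta$. Add a large multiple of~\eqref{fid} to the energy identity in Lemma~\ref{lem:wp}. This shows that~\eqref{est} holds for $\norm X_\beta$, with $\int_0^T|V|^2dt$ added on the left, uniformly in $\beta\ge1$ and in the path.

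Take any sequence $\beta\to\infty$ and data with $\norm{X(0)}_\beta=1$. Pass to a subsequence with a fixed initial mode $i$ along which $f$ converges weakly to some $f_\infty$. We shall prove that
\begin{equation}\label{goal}
\limsup\E_i\norm{X(T)}_\beta^2\le C\e^{-cT}
\end{equation}
for each $T$, with $C,c$ independent of $T$ and of the sequence. Split the data into $(f_\infty,0)$ and $(f-f_\infty,V(0))$.

\emph{Step 3: the fixed part.} Let $(w_\infty,U_\infty)$ be the unfiltered solution from $f_\infty$, and put
\[
V_\beta(t)=\int_0^t\beta\e^{-\beta(t-s)}U_\infty(s)\,ds.
\]
The pair $(w_\infty,V_\beta)$ solves the filtered loop with the input disturbance $U_\infty-V_\beta$, which tends to zero in $L^2(0,T)$. Also $|V_\beta(T)|^2/\beta\le\int_0^T\e^{-\beta(T-s)}|U_\infty|^2ds\to0$. By Steps~1 and~2, the first part satisfies~\eqref{goal}.

\emph{Step 4: the weakly null part.} Along each path, $V$ is bounded in $L^2$, so $\dot V/\beta\to0$ in distributions. Every weak limit of $(w,b,y,V)$ thus solves the unfiltered loop with zero data. Hence these solutions are weakly null, $g\to0$ in $L^2$, and Lemma~\ref{lem:coup} applies.

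Choose $\rho'>\sqrt\Gamma$ with $(1+p_0)\rho'<1$, and weights $\mu_k>0$ with $\sum_k\mu_k(K^0_{kl})^2\le\rho'\mu_l$. Put $S=K^{0\top}\operatorname{diag}(\mu)K^0$. Then $S_{ll}\le\rho'\mu_l$. For small $\epsilon$ the nonzero entries of $K^0$ remain nonzero in each $K^i$, so $S$ is admissible.

On the $u$-channels, $b_k^2=(K^0y)_k^2+O(\epsilon)|y|^2$. On the $v$-channels,
\begin{align*}
\lambda_k^0\psi_k^2&=b_k^2+O(\epsilon)(|y|^2+|V|^2),\\
\lambda_k^0(R^0u(1,t))_k^2&=(K^0y)_k^2+O(\epsilon)|y|^2.
\end{align*}
Insert these into~\eqref{fid}, multiply the relation for each channel by $\mu_k\e^{\gamma t}$, sum and integrate. For small $\epsilon$ and large $\beta$, the terms $V_k^2$ on the left absorb all other integrals of $|V|^2$. We obtain
\begin{multline}\label{bal}
\sum_k\mu_kJ_k+c\,\e^{\gamma T}\E_i|V(T)|^2/\beta\\
\le C+\E_i\int_0^T\e^{\gamma t}\big(y^\top Sy+C\epsilon|y|^2\big)dt+o(1),
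\end{multline}
with $C,c$ independent of $T$ and of the chain.

By Lemma~\ref{lem:coup}, we may replace $y$ by $\bar y$ in the integral. By~\eqref{split}, Lemma~\ref{lem:cross} and~\eqref{f2}, the right side of~\eqref{bal} is at most
\[
C+\e^{\gamma\Delta}(1+p_0)(\rho'+C\epsilon)\sum_l\mu_lJ_l+o(1).
\]
Choose $\epsilon,\gamma>0$, independently of the chain, so that the factor before the sum is less than $1$. The left side of~\eqref{bal} then has upper limit at most $C$. Estimate~\eqref{f1} for $\bar w$ and Lemma~\ref{lem:coup} give~\eqref{goal} for the second part.

Finally, fix $T$ with $C\e^{-cT}<1/2$ in~\eqref{goal}. Since the sequence was arbitrary, $\E_i\norm{X(T)}_\beta^2\le\frac12\norm{X(0)}_\beta^2$ for all data and all modes once $\beta$ is large. Iteration gives MSES for $d=0$, and Lemma~\ref{lem:rob} gives delay-robustness. $\hfill\blacksquare$

\section{Applications}
\subsection{Systems with one leftward wave}
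Linearized congested traffic with two vehicle classes has the $3+1$ structure~\cite{ZYAP}. For any $n+1$ system, the deterministic and stochastic indices are
\[
\gamma_0=\sum_{k=1}^n|R_kQ_k|,\qquad\Gamma=\sum_{k=1}^n(R_kQ_k)^2.
\]
With equal loop gains, small and frequent separating jumps raise the critical gain from $1/n$ to nearly $1/\sqrt n$.

As an illustration, take $n=3$, $R_kQ_k=1/2$, distinct nominal velocities, and any constant couplings with zero diagonal. Let the three rightward speeds be independent two-state chains, with any sufficiently small nonzero amplitudes. Let each switch at rate $q/2$, where $q\delta_\star\ge3$. Only the rightward channels meet, so $p\le2\e^{-3}<0.1$. Since $\Gamma=3/4$ and $1.1^2\,\Gamma<1$, the law~\eqref{filt} is delay-robust for large $\beta$ and any sufficiently accurate $\hat\chi$.

If the chain is frozen in any mode, the dephased system has the characteristic equation
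\[
1=\tfrac12\sum_{k=1}^3\e^{-s(1/\lambda_k+1/\lambda_4)},
\]
which has a positive root. By Theorem~\ref{th:iff}, no controller~\eqref{ctrl} is delay-robust for any frozen mode.

\subsection{Networks of strings with one damper}
Consider a finite connected graph in which no edge joins a vertex to itself; cycles are allowed. Each edge is a string of unit impedance, described by two opposite channels with a common speed, and $\sigma=0$. At a vertex of degree $D$, the arriving and departing waves are related by
\[
b=\Big(\frac{2}{D+\eta}\one\one^\top-I\Big)y.
\]
Here $\eta>0$ at one damped vertex, and $\eta=0$ elsewhere, which is Kirchhoff's condition. An undamped leaf may instead be clamped, with $b=-y$. As in~\eqref{pde}, the waves are unchanged at jumps, so the jumps supply no energy.

For constant speeds and dampers at leaves, exponential stability requires a tree with all leaves damped except at most one~\cite{CMS}. Jumps remove this restriction.

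\begin{cor}
Let the speeds of the strings be independent irreducible finite Markov chains, each taking at least two values. Then the network is MSES, whatever the sizes and rates of the jumps.
\end{cor}
\begin{pf}
The vertex matrices are contractions, and the lossy channels are those ending at the damper. The two channels of one string end at different vertices, so they do not meet. Channels of different strings are separated by a jump of either speed. It remains to check (i) and (ii) of Theorem~\ref{th:pass}.

Take a spanning tree rooted at the damper. Transmission between distinct edges at a vertex is nonzero. Any channel other than a tree edge directed away from the root therefore reaches the damper by following the tree. A tree edge directed away from the root continues along another edge, or is reflected at a leaf. After finitely many such steps it reaches a channel of the first kind. This proves (i).

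Suppose that $f$ violates (ii) and is nonzero on some string. Take modes $i,j$ that differ only in the speed of that string. Then $y=((\Lambda^i)^{1/2}-(\Lambda^j)^{1/2})f$ is nonzero, is supported on that string, and satisfies $Ky=y$. This is the impossible situation~\eqref{imp}.
\end{pf}

\section{Conclusions}
At high frequency, the second moment of a Markov-jumping hyperbolic system agrees with that of a transport system with random signs. Within the controller class~\eqref{ctrl}, this gives a necessary and sufficient condition for delay-robust stabilization. For $n+m$ systems with small and frequent separating jumps, the threshold is set by the entrywise squares of the reflection matrices. It is attained by a filtered nominal backstepping law with an approximate gain. The proofs give no explicit cut-off frequency or delay margin. Their dependence on the jump size remains to be determined, as does the case of time-varying transition rates.

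\end{document}
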